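\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,url}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Af}{\mathcal{I}}
\newcommand{\CMI}{\mathrm{CMI}}
\newcommand{\Dis}[2]{\left\|#1\,,\,#2\right\|}

\begin{document}
\title{When Is Stability Necessary for Generalization?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine whether uniform generalization requires algorithmic stability. A learning machine generalizes uniformly, over all distributions and all bounded losses, exactly when its \emph{learning capacity} vanishes. We ask whether a problem that can be learned with vanishing capacity can be learned at the same rate by a machine whose output is insensitive to the replacement of one example. In general it cannot. We construct a noise-free binary classification problem whose minimax risk is $\Theta(1/m)$ and is attained by a machine of capacity $O(\log m/m)$. Yet every machine that attains this rate, proper or not, has replace-one instability $\Omega(1)$ and conditional mutual information $\Omega(m)$. Over a polynomial range of accuracies, the best route to stability in this problem is to discard data. Learning capacity thus certifies optimal learning where distributional stability, conditional mutual information and sample compression fail for every optimal machine. We then show that this requires an assumption on the distribution. In any distribution-free problem, the Bayesian bootstrap turns a machine of capacity $C$ into one of instability at most $6\sqrt{C}$. It uses the same number of examples and multiplies the excess risk by at most $20$, up to an exponentially small term.
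\end{abstract}

\section{Introduction}
We work in the General Setting of Learning \cite{vapnik}. A learning machine $\LL$ receives $m$ i.i.d.\ observations and returns a hypothesis $H$, possibly at random. Alabdulmohsin \cite{source} assigned to every such machine a \emph{learning capacity} $C^{(m)}(\LL)$. He proved that it is the largest expected gap between true and empirical risk, over all distributions and all $[0,1]$-valued losses that depend on the data through $H$. A machine of vanishing capacity therefore generalizes \emph{uniformly} \cite{uniform}: no bounded statistic chosen after seeing its hypothesis overfits on average. A principal conclusion of \cite{source} is that generalization in this sense is equivalent to stability.

The stability in that statement is, by definition, one minus the capacity. It measures how the distribution of $H$ moves when one example is fixed and the others are \emph{averaged out}. Stability in the usual sense concerns the replacement of one example while the others are \emph{held fixed} \cite{be,bnsssu,raginsky}. If such a replacement hardly moves the distribution of $H$, then capacity is small. Capacity is also small if the conditional mutual information (CMI) is $o(m)$, a condition that unifies arguments based on privacy, compression and VC dimension \cite{sz}. Is anything lost by insisting on these stronger properties?

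For individual machines, separations are known. Nissim et al.\ \cite{nsssu} gave algorithms that generalize post hoc, in the sense of \cite{cummings}, although their composition does not. Ligett and Shenfeld \cite{ls} separated a relative of capacity from earlier notions of stability. Harutyunyan et al.\ \cite{hvg} built, for one fixed distribution, a hypothesis that is independent of each example but depends strongly on the training set. These results leave open the possibility that every \emph{useful} machine of small capacity can be traded for a stable one. If rates are ignored, it can, since any machine becomes stable by ignoring most of its data. Subsampling is also how Shalev-Shwartz et al.\ \cite{ssss} derive stability from learnability, with a polynomial loss in the rate. The substantive question is therefore the following: \emph{if a problem can be learned at some rate with vanishing capacity, can a stable machine learn it at that rate?}

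Existing lower bounds do not decide this question. Some concern unconditional information \cite{lm,brown}, which can be large for stable machines. Others force memorization in stochastic convex optimization by tracing one example at a time \cite{attias,voitovych}, and such tracing forces a large capacity too.

We answer the question in two parts. Theorem~\ref{thm:main} shows that the answer is negative in general. There is one classification problem in which the optimal rate is attained with capacity $O(\log m/m)$, while the instability and the CMI of \emph{every} rate-optimal machine are within constant factors of their largest possible values. To our knowledge, no learning problem was previously known to separate capacity from either quantity in this sense. Theorem~\ref{thm:boot} shows that the answer is positive for every distribution-free problem. Both results concern the hypothesis as a whole. Notions that examine only the loss of interest, such as loss stability \cite{ssss} and evaluated CMI \cite{sz,hw}, do not bound capacity and are not at issue.

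The construction borrows secret sharing for general access structures \cite{bl}, the second-moment proof of the leftover hash lemma \cite{ill}, and a test for repeated observations like the one in \cite{nsssu}. Testing a value before releasing it is in the spirit of \cite{dl}. The positive result uses Rubin's Bayesian bootstrap \cite{rubin}; resampling is also known to stabilize bounded predictions \cite{sbw}.

We begin with notation and the basic quantities. Next, we construct the problem, the machine and the converse. We then interpret the separation and prove that it disappears in distribution-free learning.

\section{Notation}
Observations lie in a countable space $\Z$. The training set $S_m=(Z_1,\ldots,Z_m)$ is drawn i.i.d.\ from $P$, and $Z_{trn}$ is a uniformly chosen entry of it. The \emph{ghost examples} $Z_1',\ldots,Z_m'$ form an independent copy of $S_m$. Replacing $Z_l$ by $Z_l'$ gives $S_m^{(l)}$. A machine is specified by the distributions $\PP(H\,|\,S_m)$.

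For a loss $L_h(z)\in[0,1]$, the risk of a hypothesis is $R_P(h)=\E_{Z\sim P}L_h(Z)$ and the risk of a machine is $R_P(\LL)=\E\,R_P(H)$. In classification, $Z=(X,Y)$ and $L_h(x,y)=\ind\{h(x)\ne y\}$.

Total variation distance is written $\Dis{P}{Q}$. We put $[n]=\{1,\ldots,n\}$, and $[n]^{(r)}$ is the set of ordered $r$-tuples of distinct elements of $[n]$. The symbol $\oplus$ denotes addition modulo two, and $\bot$ denotes failure. Information is measured in bits.

\section{Fundamental Concepts}
\subsection{Affinity and Capacity}
\begin{definition}[Affinity and Capacity \cite{source}]
The mutual affinity of two random variables is $\Af(Z;O)=\E_Z\Dis{\PP(O\,|\,Z)}{\PP(O)}$. The capacity of a machine is $C^{(m)}(\LL)=\sup_P\Af(Z_{trn};H)$, where $P$ ranges over all distributions on $\Z$.
\end{definition}

Affinity is symmetric and obeys the data-processing inequality \cite{source}. We need three further rules.

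\begin{lemma}\label{lem:rules}
\begin{enumerate}
\item[(i)] If $W$ is independent of $Z$, then $\Af(Z;O)\le\E_W\,\Af(Z;O\,|\,W)$, where the affinity on the right is computed under the conditional distribution given $W$.
\item[(ii)] For any fixed distribution $Q$, we have $\Af(Z;O)\le2\,\E_Z\Dis{\PP(O\,|\,Z)}{Q}$.
\item[(iii)] If an event $A$ is determined by independent variables $Z_1,\ldots,Z_s$, then
\[
\Af(Z_l;\ind_A)\le2\,\PP(A\text{ holds, and fails after $Z_l$ is resampled}).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is convexity of the distance. Part (ii) follows from the triangle inequality and convexity. In (iii), the left side equals $\E|\PP(A\,|\,Z_l)-\PP(A)|$. This is at most the probability that resampling changes $\ind_A$, and the two directions of change are equally likely.
\end{proof}

\subsection{Instability and Conditional Information}
\begin{definition}[Instability]
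The replace-one instability of $\LL$ under $P$ is
\[
\beta_P^{(m)}(\LL)=\frac1m\sum_{l=1}^m\E\Dis{\PP(H\,|\,S_m)}{\PP(H\,|\,S_m^{(l)})},
\]
where $\PP(H\,|\,S)$ is the output distribution on input $S$.
\end{definition}

This is an average-case quantity, so a lower bound on it also applies to worst-case total variation stability. By convexity,
\begin{equation}\label{eq:chain}
\Af(Z_{trn};H)\le\frac1m\sum_{l=1}^m\Af(Z_l;H)\le\beta_P^{(m)}(\LL)\le 1.
\end{equation}

\begin{definition}[CMI \cite{sz}]
Let $\tilde Z$ list the pairs $(Z_l,Z_l')$, each in an independent random order, and let $U\in\{0,1\}^m$ record these orders. Then $\CMI_P^{(m)}(\LL)=I(H;U\,|\,\tilde Z)\le m$.
\end{definition}

Both quantities are large if many training examples can be picked out of the \emph{pool}, which is the unordered set of all training and ghost examples.

\begin{lemma}[Identification Lemma]\label{lem:id}
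Let $D$ be a subset of the pool that is computed from the pool, from $H$ and from independent randomness. Let $A$ be the event that no $Z'_l$ belongs to $D$. If $\PP(A^c)\le1/m$ and $\E[\,|D|\,\ind_A]\ge\kappa$, then
\[
m\,\beta_P^{(m)}(\LL)\ge\kappa-1\qquad\text{and}\qquad\CMI_P^{(m)}(\LL)\ge\kappa-1.
\]
\end{lemma}
\begin{proof}
Exchanging $Z_l$ and $Z_l'$ preserves the pool and the joint distribution. Hence $\PP(Z_l'\in D)$ is the probability that $Z_l\in D$ when the machine is run on $S_m^{(l)}$. It follows that
\[
m\,\beta_P^{(m)}(\LL)\ge\sum_l\big[\PP(Z_l\in D)-\PP(Z_l'\in D)\big]\ge\kappa-1.
\]
For the second bound, reveal the independent randomness, which costs nothing, and reveal $\ind_A$, which costs at most one bit. On $A$, the set $D$ determines at least $|D|$ coordinates of $U$. The entropy of $U$ given $(\tilde Z,H)$ is thus at most $1+m-\kappa$.
\end{proof}

\subsection{Distribution-Free Problems}
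A \emph{learning problem} consists of a hypothesis space $\HH$, a loss, and a family $\D$ of distributions. The \emph{excess risk} of a machine with values in $\HH$ is $\sup_{P\in\D}[R_P(\LL)-\inf_{h\in\HH}R_P(h)]$. The family says where the machine must be accurate. Capacity remains a supremum over all distributions, so its guarantee survives when the model is wrong.

\begin{definition}
A problem is \emph{distribution-free} if, for every $P\in\D$, all finitely supported distributions on the support of $P$ belong to $\D$.
\end{definition}

\begin{example}
The General Setting as studied in \cite{ssss}, where $\D$ contains every distribution, is distribution-free. So is realizable PAC learning, whether proper or improper. An assumption on the marginal distribution of the features usually destroys the property.
\end{example}

\section{Main Results}
\begin{theorem}[Separation Theorem]\label{thm:main}
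There are constants $K,c>0$, a countable set $\X$, and a family $\D$ of noise-free distributions on $\X\times\{0,1\}$ such that the following statements hold for all $m\ge2$.
\begin{enumerate}
\item[(a)] There is a permutation-invariant machine $\LL$ with
\[
\sup_{P\in\D}R_P(\LL)\le\frac1m\qquad\text{and}\qquad C^{(m)}(\LL)\le\frac{K\ln m}{m}.
\]
\item[(b)] Let $0<\epsilon\le c/\sqrt{m\ln m}$. Suppose that a machine $\LL$, which may return arbitrary classifiers, has $\sup_{P\in\D}R_P(\LL)\le\epsilon$. Then, for some $P\in\D$,
\[
\beta_P^{(m)}(\LL)\ge\frac1{200\,\epsilon m}\qquad\text{and}\qquad\CMI_P^{(m)}(\LL)\ge\frac1{200\,\epsilon}.
\]
\end{enumerate}
\end{theorem}

The proof occupies the rest of this section. We hide many perfect classifiers behind ``doors,'' each with many ``locks.'' Certain short tuples of examples open a lock. Any accurate classifier betrays a door that was opened. A given lock is opened by so many tuples that its name says almost nothing about any one example. Inside a pool, however, the only tuples that open the betrayed locks consist of training examples. The main difficulty is to keep the affinity small under \emph{all} distributions, including those that are concentrated on a pool and those whose examples carry inconsistent information.

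\subsection{The Classification Problem}
The problem is a disjoint union of \emph{scales}, one for each integer $t\ge t_0$. Here $t_0$ is a large absolute constant, and we use this freely in estimates. Fix $t$ and put
\[
r=\lceil60\ln t\rceil,\qquad N=\Big\lfloor\frac{t^2}{10^6\ln t}\Big\rfloor,\qquad\eta=t^{-6}.
\]
Let $n$ be the power of two in $[t^{12},2t^{12})$, and let $k$ be the largest power of two with $8rk\le t$. Put
\[
s=4rk\in(t/4,\,t/2],\qquad q=\Big(\frac k{12N}\Big)^r,\qquad M=\lceil t^{13}q^{-4}\rceil.
\]

\emph{Colorings.} Call the elements of $[n]$ \emph{indices}, and identify them with the elements of a field. Composing a polynomial of degree less than $r$ with a fixed $(n/k)$-to-one map onto $[k]$ gives a coloring of the indices. For a uniformly random polynomial, the colors are uniform and $r$-wise independent. Let $\Sigma$ be the set of polynomials for which every color class has size in $[3n/(4k),\,2n/k]$. By Chebyshev's inequality, this excludes a fraction at most $16k^2/n\le1/2$. Thus, for uniform $\sigma\in\Sigma$, any color $a$, and any $T\in[n]^{(r-1)}$,
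\begin{equation}\label{eq:color}
\PP(\text{all entries of $T$ have color $a$})\le2k^{-(r-1)}.
\end{equation}

\emph{Locks and doors.} We will choose sets $F_j^b\subseteq[n]^{(r)}$ for $j\in[M]$ and $b\in\{0,1\}$. A \emph{lock} is a triple $v=(\sigma,a,j)\in\V=\Sigma\times[k]\times[M]$. A tuple \emph{opens} this lock if it lies in $F_j^0\cup F_j^1$ and all of its entries have color $a$ under $\sigma$. A set of indices opens the lock if it contains all entries of such a tuple. A \emph{door} is a set of locks of the form $\{(\sigma,a,j_a):a\in[k]\}$.

\begin{lemma}\label{lem:design}
The sets $F_j^b$ can be chosen to have the following properties.
\begin{enumerate}
\item[(i)] For any $d\le4$ distinct pairs $(b,T)\in\{0,1\}\times[n]^{(r)}$, the fraction of $j\in[M]$ such that $T\in F_j^b$ for all $d$ pairs lies in $[(1-\eta)q^d,(1+\eta)q^d]$.
\item[(ii)] Let $B$ and $B'$ be the sets of values in two independent samples of $N$ uniform indices. Then
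\[
\E_B\max_{v\in\V}\;\PP_{B'}\big(\text{some tuple inside $B\cup B'$ opens $v$ and meets $B'$}\big)\le t^{-5}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:design}.
\end{proof}
Fix such sets. The event in (ii) is increasing in $B$ and $B'$, so the bound also holds for smaller samples.

\emph{Dealings.} Put $\tau=1/(100|\V|)$, and take a finite set $\Xi$ so large that
\begin{equation}\label{eq:xi}
2^{|\V|+2}\,(2|\Xi|+2)^N\exp\big(-2\tau^24^{-|\V|}|\Xi|\big)\le\tfrac1{100}.
\end{equation}
A \emph{dealing} assigns a string $\theta_v\in\{0,1\}^\Xi$ to every lock $v$. In addition, for every tuple $T$ that opens $v$, it splits $\theta_v$ into $r$ strings whose sum modulo two is $\theta_v$, and it gives one string to each entry of $T$. Write $\omega_i$ for the list of strings given to index $i$, labeled by the pairs $(v,T)$.

The \emph{cell} of a pattern $u\in\{0,1\}^\V$ is $\{\xi\in\Xi:\theta_v(\xi)=u_v\text{ for all }v\}$. A dealing is \emph{regular} if the size of every cell is between $1-\tau$ and $1+\tau$ times $2^{-|\V|}|\Xi|$. For $y\in\{0,1\}$, let
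\[
V_y=\Big\{u\in\{0,1\}^\V:\ \bigoplus_{v\in w}u_v=y\text{ for every door }w\Big\}.
\]
These two sets are disjoint. They are nonempty, since $V_0$ contains zero and $V_1$ contains the indicator of the locks of color $1$.

\emph{Distributions.} Let $\X_t$ be the finite set of all $(t,i,\omega,\xi)$, where $i\in[n]$, $\xi\in\Xi\cup\{*\}$, and $\omega$ is any list of strings in the format of $\omega_i$. A regular dealing defines a distribution on $\X_t\times\{0,1\}$ as follows. Draw $i$ uniformly. Independently, with probability $1-2/t$, put $(\xi,y)=(*,0)$. Otherwise the example is \emph{active}: draw $y$ uniformly, then $u$ uniformly from $V_y$, and then $\xi$ uniformly from the cell of $u$. The features are $(t,i,\omega_i,\xi)$ and the label is $y$.

Let $\X=\bigcup_t\X_t$, and let $\D$ contain these distributions for all scales and all regular dealings. At scale $t$, the zero classifier has risk $1/t$. For each door $w$, the classifier that returns $\bigoplus_{v\in w}\theta_v(\xi)$ when $\xi\ne*$, and zero otherwise, has risk zero.

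\subsection{A Machine of Small Capacity}
The \emph{basic procedure} at scale $t$ receives $2s\le t$ observations from $\X_t\times\{0,1\}$ and acts as follows.
\begin{enumerate}
\item If two of the first $s$ observations have the same index, return $\bot$.
\item Draw $\sigma\in\Sigma$ uniformly, and color the last $s$ observations by their indices. If some color occurs fewer than $2r$ times, return $\bot$. Otherwise, let \emph{block} $a$ consist of the first $2r$ observations of color $a$. Let $T_a^0$ and $T_a^1$ be the index tuples of its two halves.
\item Process the blocks independently. In block $a$, choose each $j$ that satisfies $T_a^0\in F_j^0$ and $T_a^1\in F_j^1$ with probability $1/((1+\eta)Mq^2)$, and call the choice $J_a$. These probabilities sum to at most one by Lemma~\ref{lem:design}(i). With the remaining probability, put $J_a=O_a=\bot$. If $J_a\ne\bot$, let $Y_a^b$ be the sum modulo two of the strings labeled $((\sigma,a,J_a),T_a^b)$ in half $b$. Put $O_a=(J_a,Y_a^0)$ if $Y_a^0=Y_a^1$, and put $O_a=\bot$ otherwise.
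\item If some $O_a=\bot$, return $\bot$. Otherwise, return the classifier that equals $\bigoplus_aY_a^0(\xi)$ on points of $\X_t$ with $\xi\ne*$ and is zero elsewhere.
\end{enumerate}

Under an arbitrary distribution, a reconstructed string could spell out the observations that produced it. The agreement test in Step 3 ensures that a block can leak in this way only to the extent that it risks failure.

\begin{lemma}[Block Lemma]\label{lem:block}
Fix $\sigma$ and $a$. Suppose that block $a$ consists of i.i.d.\ observations from any distribution on observations of color $a$, with index marginal $p_a$. Put
\[
\delta_a=\PP(O_a=\bot),\qquad\chi_a=\frac1q\sum_{T\in[n]^{(r-1)}}\ \prod_{i\in T}p_a(i)^2 .
\]
Then each observation $Z$ of the block satisfies $\Af(Z;O_a)\le6\delta_a+8\sqrt{\eta+\chi_a}$.
\end{lemma}
\begin{proof}
We drop the subscript $a$. We may assume $\chi\le1$, since the bound is otherwise trivial.

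First, we show that $J$ is nearly uniform even when $Z=z$ is given. Let $\mu_0$ and $\mu_1$ be the conditional distributions of the two index tuples, restricted to $[n]^{(r)}$ without renormalization. Let $d_0,d_1$ be their total masses, and put $d=d_0d_1$. Each tuple has at least $r-1$ unconditioned entries, so $\sum_T\mu_b(T)^2\le q\chi$. We have
\[
\PP(J=j\,|\,z)=\frac{X_j}{(1+\eta)M},\qquad\text{where }X_j=q^{-2}\mu_0(F_j^0)\,\mu_1(F_j^1).
\]
For uniform $j\in[M]$, expanding the products and applying Lemma~\ref{lem:design}(i) gives
\[
\E_jX_j\ge(1-\eta)d,\qquad\E_jX_j^2\le(1+\eta)(d_0^2+\chi)(d_1^2+\chi).
\]
Hence $\E_j(X_j-d)^2\le3\eta+6\chi$. The distance from $\PP(J\,|\,z)$ to the uniform distribution on $[M]$ is therefore
\begin{equation}\label{eq:hash}
\E_j\Big(1-\frac{X_j}{1+\eta}\Big)_+\le(1-d)+\eta+\E_j|X_j-d|\le(1-d)+4\sqrt{\eta+\chi}.
\end{equation}
A repeated index within either half causes failure, so $\E_Z(1-d)\le\delta$.

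Second, we show that $O$ is nearly a function of $J$. We no longer condition on $Z$. The probability of choosing $j$ is a product of a function of the first half and a function of the second. Consequently, $Y^0$ and $Y^1$ are independent given $J=j$. Let $y(j)$ be a most likely value of $Y^1$ given $J=j$, chosen arbitrarily if $\PP(J=j)=0$. By independence,
\[
\PP(Y^1\ne y(j)\,|\,J=j)\le\PP(Y^0\ne Y^1\,|\,J=j).
\]
With $\psi(j)=(j,y(j))$ and $\psi(\bot)=\bot$, we obtain $\PP(O\ne\psi(J))\le2\delta$.

Let $Q$ be the distribution of $\psi(j)$ for uniform $j$. The last bound and \eqref{eq:hash} give $\E_Z\Dis{\PP(O\,|\,Z)}{Q}\le3\delta+4\sqrt{\eta+\chi}$. Lemma~\ref{lem:rules}(ii) completes the proof.
\end{proof}

\begin{lemma}\label{lem:proc}
Let $O$ be the output of the basic procedure on i.i.d.\ observations.
\begin{enumerate}
\item[(i)] Under a member of $\D$ of scale $t$, we have $\PP(O=\bot)\le1/t$, and any other output has risk zero.
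\item[(ii)] Under every distribution on $\X_t\times\{0,1\}$, we have $\sum_{l=1}^{2s}\Af(Z_l;O)\le21r$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), all indices are distinct except with probability $t^2/n$. Each color has expected count at least $3r$, so by Chernoff's bound its count is below $2r$ with probability at most $e^{-r/6}$. Given distinct indices, $J_a=\bot$ has probability at most $2\eta$. If none of these failures occurs, both halves of each block recover $\theta_{(\sigma,a,J_a)}$, and the output is the classifier of a door. Finally, $t^2/n+ke^{-r/6}+2k\eta\le1/t$.

We prove (ii) in four stages.

\emph{The repetition test.} The first $s$ observations affect $O$ only through the event that an index is repeated. When that event holds, there are at most two positions whose resampling can undo it. By Lemma~\ref{lem:rules}(iii), these observations contribute at most $4$ to the sum.

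Let $p_i$ be the probability of index $i$. Put $x_i=sp_i/2$, $\Lambda=\sum_i\min\{x_i,x_i^2\}$, and $\lambda=8\ln t$. A Poisson variable of mean $s/2$ is at most $s$ with probability at least $1/2$. Comparison with a sample of that Poisson size gives
\[
\PP(\text{Step 1 is passed})\le2\prod_i(1+x_i)e^{-x_i}\le2e^{-\Lambda/4},
\]
where we used $x-\ln(1+x)\ge x^2/(2+2x)$. If $\Lambda>\lambda$, then by Lemma~\ref{lem:rules}(i) the last $s$ observations contribute at most $2s/t^2\le1$, and we are done.

Suppose from now on that $\Lambda\le\lambda$, and put $\alpha=(r-1)/\lambda\ge1$. Since $\ln(1+y^2)\le\min\{y,y^2\}$ for $y\ge0$, we have $\ln(1+\alpha x^2)\le\alpha\min\{x,x^2\}$. Therefore
\begin{equation}\label{eq:spread}
\sum_{T\in[n]^{(r-1)}}\prod_{i\in T}x_i^2\le\frac{(r-1)!}{\alpha^{r-1}}\prod_i(1+\alpha x_i^2)\le(e\lambda)^{r-1}.
\end{equation}
By Lemma~\ref{lem:rules}(i), it suffices to bound the affinities with the output $O'$ of Steps 2--4 for a fixed $\sigma$, and then to average over $\sigma$.

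\emph{Reduction to independent blocks.} Let $\pi_a$ be the probability of color $a$, and let $P_a$ be the distribution of an observation given that color. If some $\pi_a=0$, then $O'$ is constant, so assume otherwise. Let $A$ be the event that Step 2 returns $\bot$. Let $G$ be the output distribution of Steps 3--4 on independent blocks drawn from $P_a^{2r}$, $a\in[k]$. Let $G_{a,g,z}$ be the same distribution when entry $g$ of block $a$ is fixed to $z$.

Given the sequence of colors, the observations are independent with distributions $P_a$. Hence, for $z$ of color $a$,
\[
\PP(O'\,|\,Z_l=z)=\PP(A\,|\,Z_l=z)\,\Delta_\bot+\PP(A^c\,|\,Z_l=z)\,G+\sum_{g=1}^{2r}\zeta_{l,a,g}\,(G_{a,g,z}-G).
\]
Here $\Delta_\bot$ is the point mass at $\bot$. The coefficient $\zeta_{l,a,g}$ is the probability, given that $Z_l$ has color $a$, that $A$ fails and $Z_l$ becomes entry $g$ of its block. Also $\PP(O')=\PP(A)\Delta_\bot+\PP(A^c)G$ and $\sum_l\pi_a\zeta_{l,a,g}=\PP(A^c)$. It follows that
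\begin{equation}\label{eq:split}
\sum_{l>s}\Af(Z_l;O')\le\sum_{l>s}\Af(Z_l;\ind_A)+\PP(A^c)\sum_{a,g}\E_{z\sim P_a}\Dis{G_{a,g,z}}{G}.
\end{equation}

\emph{The first term of \eqref{eq:split}.} To undo $A$, a resampled observation must have the first color whose count is below $2r$. A color with $\pi_a>4r/s$ has such a count with probability at most $e^{-r/2}$. Lemma~\ref{lem:rules}(iii) thus bounds the first term by $2s(4r/s+ke^{-r/2})\le8r+1$.

\emph{The second term of \eqref{eq:split}.} Call $\sigma$ \emph{balanced} if all $\pi_a\ge1/(4k)$. If it is not balanced, some color has expected count below $r$. Then $\PP(A^c)\le e^{-r/3}$ and the term is at most $1$.

For balanced $\sigma$, note that block $a$ can influence the output only if all other blocks succeed. Condition on their outcomes and apply Lemmas~\ref{lem:rules}(i) and~\ref{lem:block}. The term is at most
\[
2r\sum_a\Big(6\delta_a+8\sqrt{\eta+\chi_a}\Big)\prod_{a'\ne a}(1-\delta_{a'})\le12r+16r\sum_a\sqrt{\eta+\chi_a}.
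\]
We used that $\sum_a\delta_a\prod_{a'\ne a}(1-\delta_{a'})$ is the probability that exactly one block fails, which is at most one.

If $\sigma$ is balanced and $i$ has color $a$, then $p_a(i)\le8kx_i/s$. By \eqref{eq:color} and \eqref{eq:spread},
\[
\E_\sigma\big[\chi_a\,\ind\{\sigma\text{ balanced}\}\big]\le\frac2q\Big(\frac{64ek\lambda}{s^2}\Big)^{r-1}=\frac{24N}k\Big(\frac{768e\lambda N}{s^2}\Big)^{r-1}\le24N\,2^{1-r}\le t^{-6}.
\]
By Jensen's inequality, the second term averages to at most $1+12r+16rk\sqrt{2t^{-6}}\le12r+2$. All contributions together are at most $20r+7\le21r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The machine first permutes its training set at random. This makes it permutation-invariant and affects neither risk nor capacity. It then reads the scale $t$ of the first example. If $t\ge m$, it returns the zero classifier. Otherwise, it replaces every example of another scale by a fixed observation of scale $t$. It runs the basic procedure independently on
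\[
\nu=\min\big\{\lfloor(m-1)/t\rfloor,\ \lceil\ln m/\ln t\rceil\big\}
\]
disjoint batches of the remaining examples. It returns the first output that is not $\bot$, or the zero classifier if there is none.

Let $P\in\D$ have scale $t$. If $t\ge m$, the risk is $1/t\le1/m$. Otherwise, Lemma~\ref{lem:proc}(i) bounds it by $t^{-\nu-1}$. This is at most $1/m$, because either $t^{\nu+1}\ge t(\nu+1)\ge m$ or $t^\nu\ge m$.

Now let $P$ be arbitrary. The first example has affinity at most one with $H$. For any other example, condition on the first example and on the outputs of the other batches, using Lemma~\ref{lem:rules}(i). Data processing and Lemma~\ref{lem:proc}(ii) bound the sum of these conditional affinities by $21r\nu\le1300\,\nu\ln t\le2600\ln m$. By \eqref{eq:chain}, $C^{(m)}(\LL)\le(1+2600\ln m)/m$.
\end{proof}

\subsection{Every Accurate Machine Is Unstable}
An arbitrary machine need not name a door. It may combine many doors, or use the strings carried by the test point. The next lemma shows that an opened door can still be read from its classifier.

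\begin{lemma}[Extraction Lemma]\label{lem:extract}
Let $m<N$, and suppose that $\LL$ has risk at most $1/(2t)$ under every member of $\D$ of scale $t$. Let $i_0$ be an independent uniform index, and let $B$ consist of $i_0$ and the training indices. There are a $P\in\D$ of scale $t$ and a function of $(H,i_0)$ that, with probability at least $0.46$, returns a door all of whose locks are opened by $B$.
\end{lemma}
\begin{proof}
For a given dealing, define $f(\xi)=H(t,i_0,\omega_{i_0},\xi)$ for $\xi\in\Xi$, and put
\[
\bar f(u)=\frac{2^{|\V|}}{|\Xi|}\sum_{\xi\text{ in the cell of }u}f(\xi).
\]
Call a lock $v$ \emph{relevant} if flipping coordinate $v$ of some pattern changes $\bar f$ by more than $2\tau$. Our function returns the first door that consists of relevant locks, if one exists.

\emph{Accuracy forces a relevant door.} Suppose that the dealing is regular and that no such door exists. Then each $\sigma$ has a color $a(\sigma)$ for which none of the locks $(\sigma,a(\sigma),j)$, $j\in[M]$, is relevant. Let $u^*$ be the indicator of all these locks. Every door contains exactly one of them, so $u\mapsto u\oplus u^*$ is a bijection from $V_0$ to $V_1$. Flipping one coordinate at a time gives $|\bar f(u)-\bar f(u\oplus u^*)|\le2\tau|\V|$. By regularity, $\bar f(u)$ is within $\tau$ of the mean of $f$ on the cell of $u$. Hence the error of $f$ on an active pair $(\xi,y)$ is at least $\frac12-\tau|\V|-\tau\ge0.48$.

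The index of an example is independent of $(\xi,y)$, and the example is active with probability $2/t$. The risk bound therefore makes the expected active error of $f$ at most $1/4$. For each regular dealing, the probability that there is no relevant door is at most $0.25/0.48<0.53$.

\emph{Relevant locks have been opened.} Choose the dealing at random, with independent uniform strings $\theta_v$ and independent uniform splittings. Represent the restriction of $H$ to $\X_t$ as a deterministic function of the training set and an independent seed. Let $\V_B$ be the set of locks opened by $B$. Condition on the indices, the seed, the lists $(\omega_i)_{i\in B}$, and the strings $(\theta_v)_{v\in\V_B}$. For $v\notin\V_B$, at least one piece of every splitting of $\theta_v$ is missing. The bits $\theta_v(\xi)$ with $v\notin\V_B$ thus remain independent and uniform.

We have not conditioned on the pairs $(\xi_l,y_l)$ in the training set. Instead, consider separately each of the at most $(2|\Xi|+2)^N$ possible sequences of such pairs. For a fixed sequence, $f$ is a fixed function. Then $\bar f(u)$ is an average of $|\Xi|$ independent variables in $[0,2^{|\V|}]$, and its conditional mean depends only on $(u_v)_{v\in\V_B}$. By Hoeffding's inequality, it deviates from that mean by more than $\tau$ with probability at most $2\exp(-2\tau^24^{-|\V|}|\Xi|)$. The same estimate for $f\equiv1$, without conditioning, controls the size of each cell.

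Take a union bound over all patterns and sequences. By \eqref{eq:xi}, with probability at least $0.99$ the dealing is regular and, for every sequence, all relevant locks lie in $\V_B$. In particular, this covers the sequence that is actually drawn.

Combining the two parts, with probability at least $0.99-0.53=0.46$ the dealing is regular and the function returns a door opened by $B$. Some regular dealing achieves at least this conditional probability. We fix it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $t=\lfloor1/(2\epsilon)\rfloor$. If $c$ is small enough, then $t\ge t_0$ and $m<N$. Let $P$ and the extracted door $w$ be as in Lemma~\ref{lem:extract}. Consider the tuples that open a lock of $w$ and whose entries all lie among $i_0$ and the indices of the pool. Let $D$ be the set of pool elements whose index occurs in one of these tuples. If no door is returned, let $D=\emptyset$.

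The ghost indices are independent of $(B,w)$. Applying Lemma~\ref{lem:design}(ii) to each of the $k$ locks of $w$, we see that $D$ contains a ghost example with probability at most $kt^{-5}\le t^{-4}\le1/m$.

If $B$ opens all locks of $w$, it contains $k$ opening tuples of different colors. These involve $rk$ distinct indices, so $|D|\ge rk-1\ge t/20$. Lemma~\ref{lem:id} therefore applies with $\kappa=(0.46-t^{-4})\,t/20\ge t/50$. Since $t/50-1\ge1/(200\epsilon)$ for small $c$, the proof is complete.
\end{proof}

\section{Interpreting the Separation}
We first spell out the cost of stability in the problem of Theorem~\ref{thm:main}. After that, we show that no distribution-free problem has such a cost.

\subsection{Stability and the Learning Rate}
\begin{corollary}\label{cor:rate}
The minimax risk of the problem in Theorem~\ref{thm:main} is $\Theta(1/m)$, and a machine of capacity $O(\log m/m)$ attains it. If any machine has risk at most $K'/m$ on $\D$, where $K'>0$ is a constant, then for all sufficiently large $m$,
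\[
\sup_{P\in\D}\beta_P^{(m)}\ge\frac1{200K'}\qquad\text{and}\qquad\sup_{P\in\D}\CMI_P^{(m)}\ge\frac m{200K'}.
\]
\end{corollary}
\begin{proof}
Apply part (b) with $\epsilon=K'/m$. Instability is at most one, so no $K'<1/200$ is achievable for large $m$. Part (a) supplies the upper bound.
\end{proof}

Other certificates of generalization fail along with these two. Since $I(H;S_m)\ge\CMI_P^{(m)}$, the mutual information bound of \cite{source,xr} does not vanish for any rate-optimal machine. If $H$ is determined by a set of at most $d$ training examples and $d$ further bits, then $\CMI_P^{(m)}\le d+\log_2\sum_{j\le d}\binom{2m}j$. A rate-optimal compression scheme must therefore have $d=\Omega(m)$.

\begin{example}[Discarding Data]
Let $1/m\le\epsilon\le c/\sqrt{m\ln m}$. Run the machine of part (a) on $\lceil1/\epsilon\rceil$ examples and ignore the others. The risk is at most $\epsilon$, the instability is at most $\lceil1/\epsilon\rceil/m$, and the CMI is at most $\lceil1/\epsilon\rceil$. Both bounds in part (b) are thus tight up to constants. Throughout this range, no method of stabilization improves on discarding data by more than a constant factor.
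\end{example}

\subsection{Stability and Distribution-Free Learning}
Step 1 of the basic procedure refuses to learn when indices repeat. A distribution-free learner has no such option, because it must also be accurate under reweightings of its own training set.

\begin{definition}[Bootstrapped Machine]
Given $\LL$, the machine $\tilde\LL$ draws independent standard exponential weights $W_1,\ldots,W_m$. It forms the distribution $Q$ that assigns mass proportional to $W_l$ to $Z_l$, and it runs $\LL$ on $m$ independent draws from $Q$.
\end{definition}

\begin{theorem}[Stabilization Theorem]\label{thm:boot}
Let $m\ge4$. Suppose that $\LL$ has excess risk at most $\epsilon$ in a distribution-free problem. Then $\tilde\LL$ has excess risk at most $20\epsilon+21(8/9)^m$. Moreover, under every distribution $P$,
\[
\beta_P^{(m)}(\tilde\LL)\le6\sqrt{C^{(m)}(\LL)}.
\]
\end{theorem}

The usual argument from stability to generalization would add the instability to the excess risk, which can spoil the rate. We avoid it by comparing several couplings between the weights and the resampled data.

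\begin{proof}
\emph{Instability.} Fix the training set and write $C=C^{(m)}(\LL)$. Let $F(w)$ be the output distribution for weights $w$, and put $|w|=\sum_lw_l$. Differentiating the product measure gives
\[
\frac{\partial F}{\partial w_l}=\frac m{|w|}\big(F_l(w)-F(w)\big),
\]
where $F_l(w)$ is the output distribution of $\LL$ under $Q$ given $Z_{trn}=Z_l$. Thus $g_l=\frac12\|\partial F/\partial w_l\|_1$ satisfies
\[
g_l\le m/|w|\qquad\text{and}\qquad\sum_lw_l\,g_l\le mC.
\]
Let $W^{-l}$ be $W$ with coordinate $l$ set to zero. Integrate the derivative along that coordinate. The tail function of a standard exponential equals its density, so
\[
\E\Dis{F(W)}{F(W^{-l})}\le\E\,g_l(W).
\]
For $x>0$, split this expectation according to whether $W_l\ge x$. We have $\PP(W_l<x)\le x$ and $\E[m/|W^{-l}|]=m/(m-2)\le2$. Hence $\frac1m\sum_l\E\,g_l\le C/x+2x$, whose infimum over $x$ is $2\sqrt{2C}$. The distribution $F(W^{-l})$ is the same for $S_m$ and $S_m^{(l)}$, and these two training sets are identically distributed. The triangle inequality and convexity give $\beta_P^{(m)}(\tilde\LL)\le4\sqrt{2C}\le6\sqrt C$.

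\emph{Excess risk.} Fix $P\in\D$ and put
\[
\Gamma=\frac1m\,\E\inf_{h\in\HH}\sum_lW_l\,L_h(Z_l)\;\le\;\inf_{h\in\HH}R_P(h).
\]
Given the weights, draw independent counts $N_l\sim\mathrm{Poisson}(2W_l)$. Unconditionally, these are i.i.d.\ with $\PP(N_l=j)=\frac13(\frac23)^j$ and mean $2$. Also $\E[W_l\,|\,N_l]=(N_l+1)/3$. Markov's inequality for $(3/4)^{\sum_lN_l}$ gives $\PP(\sum_lN_l<m)\le(8/9)^m$.

Make $N_l$ copies of each $Z_l$. If there are at least $m$ copies, shuffle them and let $H'$ be the output of $\LL$ on the first $m$. Otherwise, let $H'$ be a fixed hypothesis. Given the training set, the weights and the total count, the shuffled copies are i.i.d.\ from $Q$. So the output $H$ of $\tilde\LL$ can be coupled to equal $H'$ whenever $\sum_lN_l\ge m$. For a function $\phi$ on the nonnegative integers, define
\[
\Phi(\phi)=\frac1m\,\E\sum_l\phi(N_l)\,L_{H'}(Z_l).
\]
The problem is distribution-free, so $Q\in\D$ and $\frac1m\E\sum_lW_lL_H(Z_l)\le\Gamma+\epsilon$. Given counts with $\sum_lN_l<m$, the mean of $\sum_lW_l$ is at most $m$. Since $H'$ depends on the weights only through the counts, we obtain
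\begin{equation}\label{eq:true}
\Phi(\phi_0)\le\Gamma+\epsilon+(8/9)^m,\qquad\text{where }\phi_0(j)=\frac{j+1}3.
\end{equation}

Now let $b=\ln(3/2)$. For a standard exponential $W'$, the variable $\lfloor W'/b\rfloor$ has the same distribution as $N_l$. Using the counts and fresh randomness, we can therefore generate i.i.d.\ standard exponentials $W_l'$ with $\lfloor W_l'/b\rfloor=N_l$. Likewise, we can generate i.i.d.\ standard exponentials $W_l''$ conditioned only on $\ind\{W_l''\ge b\}=\ind\{N_l\ge1\}$. By memorylessness, and since both have mean one, their conditional means given $N_l=j$ are
\[
\phi_1(j)=1+b(j-2)\qquad\text{and}\qquad\phi_2(j)=1+b-3b\,\ind\{j=0\}.
\]
Each of these weight vectors is independent of $S_m$, and $H'$ cannot beat the weighted infimum over $\HH$. Hence $\Phi(\phi_1)\ge\Gamma$ and $\Phi(\phi_2)\ge\Gamma$. Finally, $Z_l$ is independent of $H'$ given $N_l=0$. Thus $\phi_3(j)=3\,\ind\{j=0\}$ satisfies $\Phi(\phi_3)=\E[R_P(H')\,|\,N_1=0]$.

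It remains to remove the conditioning on $N_1=0$ and to compare these quantities. We do both at once by running the argument with one extra, unused position. Specifically, repeat the construction above with $m+1$ examples, weights and counts, still feeding $m$ copies to $\LL$, and with $1/(m+1)$ in place of $1/m$ in $\Gamma$ and $\Phi$. All of the preceding estimates remain valid. Given $N_{m+1}=0$, the output of this enlarged construction has exactly the distribution of the original $H'$. By symmetry among the positions, the enlarged functional therefore satisfies $\Phi(\phi_3)=\E\,R_P(H')$.

Checking $j=0$ and $j\ge1$ separately shows that $\phi_0=\gamma_1\phi_1+\gamma_2\phi_2+\gamma_3\phi_3$, where
\[
\gamma_1=\frac1{3b},\qquad\gamma_2=\frac{1-\gamma_1}{1+b},\qquad\gamma_3=\frac{b-1/3}{1+b}>\frac1{20}.
\]
These coefficients are positive and sum to one. Substituting into \eqref{eq:true} for the enlarged construction yields
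\[
\E\,R_P(H')\le\Gamma+20\big(\epsilon+(8/9)^m\big).
\]
We have $\Gamma\le\inf_hR_P(h)$, and passing from $H'$ to $H$ costs at most another $(8/9)^m$.
\end{proof}

\begin{corollary}
In a distribution-free problem, let $\epsilon_m\ge(8/9)^m$. Excess risk $O(\epsilon_m)$ is achievable with $C^{(m)}\to0$ if and only if it is achievable with $\sup_P\beta_P^{(m)}\to0$.
\end{corollary}
\begin{proof}
One direction is \eqref{eq:chain}, and the other is Theorem~\ref{thm:boot}.
\end{proof}

\section{Conclusions}
We have examined whether stability is necessary for uniform generalization when stability has its replace-one meaning and learning rates are taken into account. The findings are as follows.
\begin{enumerate}
\item In distribution-free learning, vanishing capacity and vanishing instability allow the same rates.
\item Under an assumption on the distribution, the optimal rate may be attainable with capacity $O(\log m/m)$ although every rate-optimal machine has instability $\Omega(1)$ and CMI $\Omega(m)$.
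\item Learning capacity is therefore not subsumed by these other measures, even if one is free to redesign the learner.
\end{enumerate}
The separating problem was built for the purpose. Its alphabets are very large, we make no claim of computational efficiency, and its lower bounds are minimax, so the hard distribution depends on $m$. We do not know whether a classical statistical model exhibits the same separation, and we do not claim that the square root in Theorem~\ref{thm:boot} is optimal.

\begin{thebibliography}{99}
\bibitem{vapnik} V.~N. Vapnik, ``An overview of statistical learning theory,'' \emph{IEEE Trans. Neural Networks}, vol.~10, no.~5, 1999.
\bibitem{source} I.~Alabdulmohsin, ``A mathematical theory of learning,'' arXiv:1405.1513, 2014.
\bibitem{uniform} I.~Alabdulmohsin, ``Algorithmic stability and uniform generalization,'' in \emph{NIPS}, 2015.
\bibitem{be} O.~Bousquet and A.~Elisseeff, ``Stability and generalization,'' \emph{JMLR}, vol.~2, pp. 499--526, 2002.
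\bibitem{bnsssu} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman, ``Algorithmic stability for adaptive data analysis,'' in \emph{STOC}, 2016.
\bibitem{raginsky} M.~Raginsky, A.~Rakhlin, M.~Tsao, Y.~Wu, and A.~Xu, ``Information-theoretic analysis of stability and bias of learning algorithms,'' in \emph{IEEE ITW}, 2016.
\bibitem{sz} T.~Steinke and L.~Zakynthinou, ``Reasoning about generalization via conditional mutual information,'' in \emph{COLT}, 2020.
\bibitem{nsssu} K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman, ``The limits of post-selection generalization,'' in \emph{NeurIPS}, 2018.
\bibitem{cummings} R.~Cummings, K.~Ligett, K.~Nissim, A.~Roth, and Z.~S. Wu, ``Adaptive learning with robust generalization guarantees,'' in \emph{COLT}, 2016.
\bibitem{ls} K.~Ligett and M.~Shenfeld, ``A necessary and sufficient stability notion for adaptive generalization,'' arXiv:1906.00930, 2019.
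\bibitem{hvg} H.~Harutyunyan, G.~Ver~Steeg, and A.~Galstyan, ``Formal limitations of sample-wise information-theoretic generalization bounds,'' arXiv:2205.06915, 2022.
\bibitem{ssss} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan, ``Learnability, stability and uniform convergence,'' \emph{JMLR}, vol.~11, pp. 2635--2670, 2010.
\bibitem{lm} R.~Livni and S.~Moran, ``A limitation of the PAC-Bayes framework,'' in \emph{NeurIPS}, 2020.
\bibitem{brown} G.~Brown, M.~Bun, V.~Feldman, A.~Smith, and K.~Talwar, ``When is memorization of irrelevant training data necessary for high-accuracy learning?'' in \emph{STOC}, 2021.
\bibitem{attias} I.~Attias, G.~K. Dziugaite, M.~Haghifam, R.~Livni, and D.~M. Roy, ``Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing,'' in \emph{ICML}, 2024.
\bibitem{voitovych} S.~Voitovych, M.~Haghifam, I.~Attias, G.~K. Dziugaite, R.~Livni, and D.~M. Roy, ``On traceability in $\ell_p$ stochastic convex optimization,'' arXiv:2502.17384, 2025.
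\bibitem{hw} S.~Hanneke and J.~Wang, ``The optimal information complexity of VC learning,'' arXiv:2610.10600, 2026.
\bibitem{bl} J.~Benaloh and J.~Leichter, ``Generalized secret sharing and monotone functions,'' in \emph{CRYPTO}, 1988.
\bibitem{ill} R.~Impagliazzo, L.~A. Levin, and M.~Luby, ``Pseudo-random generation from one-way functions,'' in \emph{STOC}, 1989.
\bibitem{dl} C.~Dwork and J.~Lei, ``Differential privacy and robust statistics,'' in \emph{STOC}, 2009.
\bibitem{rubin} D.~B. Rubin, ``The Bayesian bootstrap,'' \emph{Ann. Statist.}, vol.~9, no.~1, pp. 130--134, 1981.
\bibitem{sbw} J.~A. Soloff, R.~F. Barber, and R.~Willett, ``Bagging provides assumption-free stability,'' \emph{JMLR}, vol.~25, 2024.
\bibitem{xr} A.~Xu and M.~Raginsky, ``Information-theoretic analysis of generalization capability of learning algorithms,'' in \emph{NIPS}, 2017.
\end{thebibliography}

\appendices
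\section{Proof of Lemma \ref{lem:design}}\label{app:design}
Place each tuple in each $F_j^b$ independently with probability $q$. The parameters satisfy $N/k=\Omega(t)$, and each of $n^r$, $M$ and $|\V|$ is $\exp(O(\ln^2t))$.

For (i), Chernoff's bound shows that a given collection of at most four pairs violates the claim with probability at most $2\exp(-\eta^2Mq^4/3)\le2e^{-t/3}$. There are $\exp(O(\ln^2t))$ such collections. Hence (i) holds with probability greater than $1/2$.

For (ii), put $\rho=N/n\le t^{-10}$. Call $B$ \emph{even} if it has at most $4N/k$ elements in every color class of every $\sigma\in\Sigma$. Each class receives at most $2N/k$ draws in expectation. By Chernoff's bound, $B$ fails to be even with probability at most $k|\Sigma|e^{-2N/(3k)}=e^{-\Omega(t)}$.

Fix an even $B$ and a lock $v=(\sigma,a,j)$. The probability that $B'$ meets $B$ is at most $N^2/n\le t^{-8}$. For a tuple $T$, let $d(T)$ be the number of its entries outside $B$. The probability that all of these entries belong to $B'$ is at most $\rho^{d(T)}$. The inner probability in (ii) is therefore at most $t^{-8}+X_v$, where
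\[
X_v=\sum_{b\in\{0,1\}}\ \sum_{T}\rho^{d(T)}\,\ind\{T\in F_j^b\},
\]
and $T$ ranges over the tuples of color $a$ with $d(T)\ge1$.

As a function of the random sets, $X_v$ is a sum of independent variables in $[0,\rho]$. Its mean is at most
\[
2q\Big(\frac{4N}k+\rho\,\frac{2n}k\Big)^r=2q\Big(\frac{6N}k\Big)^r=2^{1-r}\le\frac{t^{-7}}6.
\]
Chernoff's bound gives $\PP(X_v\ge t^{-7})\le2^{-t^{-7}/\rho}\le2^{-t^3}$. Take a union bound over locks and average over $B$. The left side of (ii), averaged over the random sets, is at most
\[
t^{-8}+t^{-7}+|\V|\,2^{-t^3}+e^{-\Omega(t)}\le2t^{-7}.
\]
By Markov's inequality, (ii) fails with probability at most $2t^{-2}$. Some choice of the sets therefore satisfies both (i) and (ii).\hfill$\square$

\end{document}
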